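# Learning Halfspaces and Thresholds of Parities from Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent uniform examples on the Boolean cube, agnostically learning a halfspace or a parity is believed to take superpolynomial time. We show that both problems become easy when the examples arrive along a random walk, even though the learner still has no control over them. Our algorithm runs in time $\mathrm{poly}(n,B,1/\varepsilon)$ and competes with every combination of plane waves $e^{\mathbf i\langle\alpha,x\rangle}$ whose coefficients have total size at most $B$. It agnostically learns halfspaces and one-hidden-layer networks, and it learns intersections of $k$ halfspaces in time polynomial in $k$. It also learns polynomial-weight thresholds of parities in polynomial time. This answers a question of Bshouty, Mossel, O'Donnell and Servedio, for which the best previous algorithm was quasi-polynomial.

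## 1 Introduction

Many data sets record a system that changes a little at a time. The uniform random walk model is the simplest version of this situation: each example is obtained from the previous one by resampling a single bit. The learner is passive, but it sees how the label responds to small changes of the input.

Bshouty et al. (2005) showed that this information suffices to learn DNF formulas in polynomial time. Their algorithm finds the heavy Fourier coefficients of degree $O(\log n)$. With membership queries, heavy coefficients of every degree can be found, which makes thresholds of parities (TOP) learnable as well (Jackson, 1997). Bshouty et al. asked whether TOP can be learned in polynomial time from a random walk. Jackson and Wimmer (2014) achieved quasi-polynomial time.

The gap is wider for halfspaces. Their Fourier weight can be spread over exponentially many small coefficients, so a search for heavy coefficients does not capture them. The best bounds we know in this model ignore the walk altogether. They are $n^{\widetilde O(1/\varepsilon^2)}$ for agnostically learning one halfspace (Kalai et al., 2008; Diakonikolas et al., 2010) and $n^{O(\log k/\varepsilon^2)}$ for learning an intersection of $k$ halfspaces (Kane, 2014).

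This paper has two goals:

1. Remove the degree restriction, so that a random walk reveals every heavy Fourier coefficient in polynomial time.
2. Replace parities by plane waves with arbitrary real frequencies, which represent halfspaces with small coefficients.

### 1.1 Our contributions

We achieve both goals with one algorithm, which locates an unknown frequency $\alpha\in\mathbb R^n$ from coarse to fine.

- In Section 3, we define a distance between frequencies. As a warm-up, we give a weak learner for the case where a center within squared distance $D$ of $\alpha$ is known. Its running time is polynomial in $e^D$.
- In Section 4, we find such a center. Over $O(\log n)$ epochs, the squared distance falls from $n$ to $O(\log(1/\gamma))$, where $\gamma$ is the correlation between the labels and the wave. The list of candidate centers stays polynomial in size.
- In Section 4.1, we derive polynomial-time algorithms for agnostic halfspaces, TOP, intersections of halfspaces, and one-hidden-layer networks.

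### 1.2 Related work

Learning from Markovian examples goes back to Aldous and Vazirani (1995) and Bartlett et al. (2002). Roch (2007) learned TOP in a different model, where coordinates are updated in a fixed cyclic order. He also proved a statistical-query lower bound for learning TOP from pairs with a fixed correlation. Arpe and Mossel (2008) agnostically learned juntas from random walks.

With membership queries, Gopalan et al. (2012) learn functions of a constant number of halfspaces under product distributions. Diakonikolas et al. (2024) use queries to learn halfspaces agnostically under the Gaussian distribution in time $\mathrm{poly}(n)2^{\mathrm{poly}(1/\varepsilon)}$. With independent examples, a $\mathrm{poly}(n,1/\varepsilon)$ agnostic algorithm on the cube would be a breakthrough for learning parities with noise (Kalai et al., 2008).

Several of our tools come from earlier work. Algorithm 1 is the tensor-train SVD (Oseledets, 2011), in the form used by Bakshi et al. (2025) to learn matrix product states agnostically, following Cramer et al. (2010). It can be viewed as a subspace version of the Goldreich–Levin (1989) search. Bakshi et al. also use the packing principle behind our pruning step.

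Coarse-to-fine frequency search with queries appears in Akavia et al. (2003), and sequential sampling from a tensor train in Ferris and Vidal (2012). The reduction from a walk to correlated pairs is due to Bshouty et al. (2005). Our boosting step follows Kalai and Kanade (2009) and Feldman (2010).

The main new difficulty is that a prefix search needs pairs of points that agree on a prescribed suffix, whereas a walk perturbs all coordinates at the same rate. Claim C.4 and Lemmas 4.4–4.6 address this.

## 2 Preliminaries

**Problem setup.** Let $n\ge2$, and let $\mathcal D$ be a distribution on $\{\pm1\}^n\times[-1,1]$ with uniform first marginal. The learner observes $(x^{(0)},y^{(0)}),(x^{(1)},y^{(1)}),\ldots$. The first point is uniform. Each later point is obtained by choosing a uniformly random coordinate and giving it a fresh uniform value. Given the points, the labels are independent with $y^{(t)}\sim\mathcal D(\cdot\mid x^{(t)})$. Deterministic labels are a special case. We write $F(x)=\mathbb E[y\mid x]$.

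A *$\rho$-pair* is a tuple $(x,y,x',y')$ in which the pairs $(x_i,x_i')$ are independent, with uniform marginals and $\mathbb E[x_ix_i']=\rho$. Its two labels are drawn independently given the points. Our algorithms use the walk only to produce such pairs (Claim C.1).

**Definition 2.1 (Plane waves and Wiener norm).** For $\alpha\in\mathbb R^n$, let $g_\alpha(x)=e^{\mathbf i\langle\alpha,x\rangle}$. The norm $\|f\|_{\mathrm W}$ is the infimum of $\sum_m|c_m|$ over finite representations $f=\sum_mc_mg_{\alpha_m}$ on $\{\pm1\}^n$.

The parity $x^S=\prod_{i\in S}x_i$ is a unit multiple of $g_\alpha$ for $\alpha=\frac\pi2\mathbf 1_S$. Every halfspace has Wiener norm $O(n\log n)$ (Lemma F.1).

**Notations.** For functions, $\langle f,g\rangle=\mathbb E[\bar fg]$ and $\|f\|^2=\langle f,f\rangle$. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. The operator norm is $\|\cdot\|_{\rm op}$. The noise operator $T_\rho$ multiplies $x^S$ by $\rho^{|S|}$.

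For $h\in\mathbb R^n$, put $F_h=\bar g_hF$, so that $\langle g_\alpha,F\rangle=\langle g_{\alpha-h},F_h\rangle$. We obtain examples for $F_h$ by multiplying each label by $\bar g_h(x)$. Our subroutines therefore allow complex labels of modulus at most one.

**Tensors and computation.** For $\Theta\in(\mathbb C^q)^{\otimes n}$, let $\Theta^{[t]}$ be its $q^t\times q^{n-t}$ unfolding. The *rank* of $\Theta$ is $\max_t\operatorname{rank}\Theta^{[t]}$. We call $\Theta$ *explicit* if it is given as a tensor train $\Theta_\omega=M_1(\omega_1)\cdots M_n(\omega_n)$ with matrices of polynomial size.

Sums, entrywise products, inner products, partial contractions and coordinatewise linear maps of explicit tensors can be computed in polynomial time (Oseledets, 2011). So can the prefix marginals of $|\Theta_\omega|^2$. We count real arithmetic operations, and treat elementary functions, eigendecompositions and sampling from given finite distributions as exact.

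## 3 Frequency Distance and Weak Learning with a Known Center

**Definition 3.1.** The distance between two frequencies is given by
$$d(\alpha,h)^2=\sum_{i=1}^n\sin^2(\alpha_i-h_i).$$

It satisfies the triangle inequality, because $|\sin(\theta-\theta')|=\frac12|e^{2\mathbf i\theta}-e^{2\mathbf i\theta'}|$.

We represent a correlated pair through two independent lists of overwritten coordinates. Fix $\lambda\in(0,1/32]$. Let $z\in\{0,\pm1\}^n$ have independent coordinates with $\Pr[z_i=1]=\Pr[z_i=-1]=\lambda/2$. For $w\in\{\pm1\}^n$, let $z\circ w$ equal $z_i$ where $z_i\ne0$ and $w_i$ elsewhere. The functions
$$\phi_0=1,\qquad \phi_1(z_i)=\frac{\lambda-z_i^2}{\sqrt{\lambda(1-\lambda)}},\qquad \phi_2(z_i)=\frac{z_i}{\sqrt\lambda}$$
are orthonormal. For $\omega\in\{0,1,2\}^n$, put $\phi_\omega(z)=\prod_i\phi_{\omega_i}(z_i)$.

Let $(w,w')$ be $\sigma$-correlated uniform points, and let $z,z'$ be independent of them and of each other. Define
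$$\Gamma^\sigma(\omega,\omega')=\mathbb E\Big[\phi_\omega(z)F(z\circ w)\,\phi_{\omega'}(z')\overline{F(z'\circ w')}\Big].$$
The *prefix matrix* $C_t$ of $F$ is the principal submatrix of $\Gamma^1$ on the indices that vanish after position $t$. These matrices are exponentially large, but their compressions to small explicit subspaces can be estimated from pairs (Claim C.2).

> **Algorithm 1: Sweep**
>
> **Input:** a threshold $\tau$ and access to positive semidefinite matrices $C_t$ on $(\mathbb C^3)^{\otimes t}$.
>
> 1. Set $V_0=\mathbb C$.
> 2. For $t=1,\ldots,n$:
>    - Set $W_t=V_{t-1}\otimes\mathbb C^3$.
>    - Compute a Hermitian estimate of the compression of $C_t$ to $W_t$, with operator-norm error at most $\tau^2/4$.
>    - Let $V_t$ be the span of its eigenvectors with eigenvalue at least $\tau^2/2$.
> 3. Return an orthonormal basis of $V_n$.

Each basis of $V_t$ is stored through its coordinates in $W_t$, so the returned vectors are explicit. For $\psi\in(\mathbb C^3)^{\otimes n}$, define
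$$G_\psi(x)=\mathbb E\Big[\sum_\omega\psi_\omega\phi_\omega(z)\;\Big|\;z\circ w=x\Big].$$

> **Algorithm 2: Weak learning with a known center**
>
> **Input:** a center $h$, a squared radius $D$, and a correlation $\gamma\in(0,1]$.
>
> 1. Set $\lambda=1/32$ and $\tau=\gamma e^{-16D}/(2n)$.
> 2. Run Algorithm 1 on the prefix matrices of $F_h$.
> 3. Return $g_hG_\psi$ for every basis vector $\psi$ of $V_n$.

**Theorem 3.2.** *Algorithm 2 runs in time $\mathrm{poly}(n,1/\gamma,e^D,\log(1/\delta))$. It returns functions of norm at most one that can be evaluated in the same time. Suppose that $|\langle g_\alpha,F\rangle|\ge\gamma$ for some $\alpha$ with $d(\alpha,h)^2\le D$. Then, with probability at least $1-\delta$, some returned function $G$ satisfies $|\langle G,F\rangle|\ge\tau^2/2$.*

**Example: the center $h=0$.** For a parity $x^S$ we have $D=|S|$, so the algorithm is polynomial in the regime of Bshouty et al. It is also polynomial when every $\alpha_i=\sqrt{\log n/n}$, although most of the Fourier weight of this wave lies on coefficients of size $n^{-\Omega(\log n)}$. General parities and halfspaces involve frequencies with $d(\alpha,0)^2$ of order $n$, so they need a better center.

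### 3.1 Proof sketch of Theorem 3.2

The wave $g_{\alpha-h}$ equals $G_\nu$ for a rank-one tensor $\nu$ of norm at most $e^{16D}$. Each step of the sweep changes its correlation with $F_h$ by at most $\tau\|\nu\|$. Half of the correlation therefore survives in $V_n$, which has dimension at most $4/\tau^2$. Appendix D gives the proof.

## 4 Main Algorithm and Theory

We now find the center. For $\lambda\in(0,1/32]$, set
$$\sigma_0=1-3\lambda,\qquad \Gamma=\Gamma^{\sigma_0},\qquad p=1-\sigma_0(1-\lambda)^2\in[3\lambda,5\lambda].$$
We score a candidate $h$ by the noise stability
$$\operatorname{St}(h)=\langle F_h,T_{1-p}F_h\rangle.$$
Small $p$ corresponds to nearby times in the walk and gives a coarse view of the frequencies. Each epoch doubles $\lambda$ and halves the squared radius of uncertainty.

> **Algorithm 3: Coarse-to-fine frequency search**
>
> **Input:** a correlation $\gamma\in(0,1]$ and a confidence $\delta$.
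>
> 1. Set $r=\log(4/\gamma)$, $\zeta=e^{-18r}$, $J=\lceil\log_2n\rceil+1$ and $\mathcal L_0=\{0\}$.
> 2. For $j=1,\ldots,J$, with $\lambda=\lambda_j=2^{j-J}/32$:
>    - For each $h\in\mathcal L_{j-1}$, compute the tensor $\Psi_h$ of Lemma 4.5.
>    - Decode each nonzero $\Psi_h$ independently $\lceil16\gamma^{-4}\log(3J/\delta)\rceil$ times using Lemma 4.6. Each output $\hat\alpha$ gives a candidate $h+\hat\alpha$.
>    - Estimate $\operatorname{St}$ at every candidate to error $\zeta$, and discard those with estimate below $2\zeta$.
>    - Let $\mathcal L_j$ be a maximal set of remaining candidates whose pairwise distances satisfy $p\,d^2>37r$.
> 3. Run Algorithm 2 at each $h\in\mathcal L_J$ with $D=864r$, and return all its outputs.

### 4.1 Theoretical results

**Theorem 4.1.** *There is an absolute constant $C\ge1$ with the following property. Algorithm 3 runs in time $\mathrm{poly}(n,1/\gamma,\log(1/\delta))$ and returns efficiently evaluable functions of norm at most one. If $|\langle g_\alpha,F\rangle|\ge\gamma$ for some $\alpha\in\mathbb R^n$, then with probability at least $1-\delta$ some returned $G$ satisfies*
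$$|\langle G,F\rangle|\ge\kappa:=(\gamma/4)^C/n^2.$$

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. We call a loss $\ell(t,y)$ *$M$-regular* if it is convex in $t$, satisfies $\ell(\operatorname{clip}t,y)\le\ell(t,y)$, and has an efficiently computable, $M$-Lipschitz derivative $\ell'$ in $t$ with $|\ell'|\le1$ on $[-1,1]$.

**Theorem 4.2.** *Let $\ell$ be $M$-regular, $B\ge1$ and $\varepsilon\in(0,1)$. From a random walk, in time $\mathrm{poly}(n,B,M,1/\varepsilon,\log(1/\delta))$, one can compute an efficiently evaluable $H:\{\pm1\}^n\to[-1,1]$ such that, with probability at least $1-\delta$,*
$$\mathbb E\,\ell(H(x),y)\le\inf_{f\text{ real},\ \|f\|_{\mathrm W}\le B}\mathbb E\,\ell(f(x),y)+\varepsilon.$$

**Corollary 4.3.** *Each of the following can be done from a random walk, with probability at least $1-\delta$, in time $\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$. In (a) and (d), take $s=1$.*

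*(a) For arbitrary labels in $\{\pm1\}$, find a classifier whose error exceeds that of the best halfspace by at most $\varepsilon$.*

*(b) Learn $\operatorname{sign}(\sum_ma_mf_m)$ to error $\varepsilon$, where each $f_m$ is a parity or a halfspace, the $a_m$ are integers with $\sum_m|a_m|\le s$, and the sum never vanishes. This includes TOP of weight $s$, and intersections of $k$ halfspaces with $s=2k-1$.*

*(c) For arbitrary labels in $[-1,1]$, come within $\varepsilon$ of the squared loss of the best network $\sum_ma_m\varphi_m(\langle v_m,x\rangle)$. Here $\sum_m|a_m|\le s$, each $\varphi_m$ is monotone, and $|\varphi_m(\langle v_m,x\rangle)|\le s$ on the cube.*

*(d) Output a list containing every $S\subseteq[n]$ with $|\langle x^S,F\rangle|\ge\varepsilon$.*

**Discussion.** The halfspaces may have arbitrary weights, and the networks may have arbitrary width. The hypotheses in (a)–(c) are improper. The degree of the polynomial is a very large absolute constant, which we have not tried to optimize. The algorithm uses correlations ranging from $1-\Theta(1/n)$ to a constant, so Roch's lower bound for a fixed correlation does not apply.

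### 4.2 Proof sketch

**Step 1: We write noise stability as an inner product with a tensor of norm at most one, and learn a surrogate for that tensor.**

For $\theta\in\mathbb R$ and $\alpha\in\mathbb R^n$, define
$$u(\theta)=\Big(1-p\sin^2\theta,\ \sqrt{p(2-p)}\,\sin^2\theta,\ \sqrt{p/2}\,\sin2\theta\Big),\qquad u(\alpha)=\bigotimes_iu(\alpha_i).$$
We regard $\Gamma$ as a tensor in $(\mathbb C^9)^{\otimes n}$ by pairing $\omega_i$ with $\omega_i'$. Let $P_k$ project $(\mathbb C^3)^{\otimes n}$ onto the indices with at most $k$ nonzero entries.

**Lemma 4.4 (Stability tensor).** *There is an explicit $3\times9$ matrix $\Lambda$, depending only on $\lambda$, such that the following hold for $\Phi=\Lambda^{\otimes n}\Gamma$.*

1. *$\|\Phi\|\le1$ and $\operatorname{St}(\alpha)=\langle u(\alpha),\Phi\rangle$.*
2. *$\langle u(\theta),u(\theta')\rangle=1-p\sin^2(\theta-\theta')$. In particular, $\|u(\alpha)\|=1$.*
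3. *$\operatorname{St}(h)\ge|\langle g_\alpha,F\rangle|^2e^{-2p\,d(\alpha,h)^2}$.*
4. *$\|P_k\Lambda^{\otimes n}\|_{\rm op}\le4^k$.*

**Lemma 4.5 (Explicit surrogate).** *Given $h$, one can compute an explicit tensor $\Psi_h$, of norm zero or one, in time $\mathrm{poly}(n,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta$, every $\alpha$ with $|\langle g_\alpha,F\rangle|\ge\gamma$ and $d(\alpha,h)^2\le54r/\lambda$ satisfies*
$$|\langle u(\alpha-h),\Psi_h\rangle|\ge\gamma^2/2.$$

One sweep learns $\Gamma$ against low-rank tests. Applying $P_k\Lambda^{\otimes n}$ then gives the right inner products, but may inflate the norm by $4^k$. A second sweep removes this inflation. This step is essential, because it makes the final overlap independent of the constant $54$ in the input radius.

**Step 2: We decode a better center and keep the list small.**

**Lemma 4.6 (Decoding).** *There is a randomized polynomial-time map from explicit unit tensors $\Psi$ to frequencies $\hat\alpha$ with the following property. If $|\langle u(\alpha),\Psi\rangle|\ge\beta>0$, then with probability at least $\beta^2/4$,*
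$$p\,d(\hat\alpha,\alpha)^2\le4\log(2/\beta).$$

After a fixed change of basis, the decoder samples an index with probability equal to its squared entry. It reads off the frequency from the conditional probabilities along the sampled path.

**Lemma 4.7 (One epoch).** *Suppose that all estimates in epoch $j$ are accurate. Then $|\mathcal L_j|\le2/\zeta^2$. Suppose also that $|\langle g_\alpha,F\rangle|\ge\gamma$ and that some $h\in\mathcal L_{j-1}$ has $d(\alpha,h)^2\le54r/\lambda_j$. Then, outside a decoding failure of probability at most $\delta/(3J)$, some $h'\in\mathcal L_j$ has $d(\alpha,h')^2\le27r/\lambda_j$.*

Iterating this lemma and applying Theorem 3.2 gives Theorem 4.1. Theorem 4.2 follows by boosting. The booster changes only the labels, so every round can use the walk.

## 5 Conclusion and future work

A random walk on the cube suffices to learn halfspaces agnostically and to learn thresholds of parities, both in polynomial time. It would be valuable to reduce the exponent. Another question is whether the result extends to product distributions over large alphabets, where the constant $4$ in Lemma 4.4 may grow with the alphabet size.

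## References

- A. Akavia, S. Goldwasser, S. Safra. Proving hard-core predicates using list decoding. FOCS, 2003.
- D. Aldous, U. Vazirani. A Markovian extension of Valiant's learning model. *Information and Computation*, 1995.
- J. Arpe, E. Mossel. Agnostically learning juntas from random walks. arXiv preprint, 2008.
- A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. STOC, 2025.
- P. Bartlett, P. Fischer, K.-U. Höffgen. Exploiting random walks for learning. *Information and Computation*, 2002.
- N. Bshouty, E. Mossel, R. O'Donnell, R. Servedio. Learning DNF from random walks. *JCSS*, 2005.
- M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 2010.
- I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SIAM J. Computing*, 2010.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. FOCS, 2024.
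- V. Feldman. Distribution-specific agnostic boosting. ICS, 2010.
- A. Ferris, G. Vidal. Perfect sampling with unitary tensor networks. *Physical Review B*, 2012.
- O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.
- P. Gopalan, A. Klivans, R. Meka. Learning functions of halfspaces using prefix covers. COLT, 2012.
- J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*, 1997.
- J. Jackson, K. Wimmer. New results for random walk learning. *JMLR*, 2014.
- A. Kalai, V. Kanade. Potential-based agnostic boosting. NeurIPS, 2009.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Computing*, 2008.
- D. Kane. The average sensitivity of an intersection of half spaces. STOC, 2014.
- S. Muroga, I. Toda, S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 1961.
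- I. Oseledets. Tensor-train decomposition. *SIAM J. Scientific Computing*, 2011.
- S. Roch. On learning thresholds of parities and unions of rectangles in random walk models. *Random Structures & Algorithms*, 2007.

## A Appendix structure

Appendix B introduces operator notation, and Appendix C proves the estimation claims used throughout. Appendix D proves Theorem 3.2. Appendix E proves Lemmas 4.4–4.7 and Theorem 4.1. Appendix F proves Theorem 4.2 and Corollary 4.3.

## B Notation

Write functions of one bit in the orthonormal basis $(1,x)$. In this basis $T_\sigma=\operatorname{diag}(1,\sigma)$. Put
$$N=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad \partial=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad \mathsf X=\partial+\partial^*,\quad \mathsf Y=\mathbf i(\partial^*-\partial),\quad \mathsf Z=I-2N.$$

For $a\in\{0,1,2\}$, let $(A_af)(w)=\mathbb E_z[\phi_a(z)f(z\circ w)]$. On one bit, $z\circ w=z+(1-z^2)w$. This gives
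$$A_0=\operatorname{diag}(1,1-\lambda),\qquad A_1=\sqrt{\lambda(1-\lambda)}\,N,\qquad A_2=\sqrt\lambda\,\partial,\qquad \sum_aA_a^*A_a=I.$$
With $A_\omega=\bigotimes_iA_{\omega_i}$, we have
$$\Gamma^\sigma(\omega,\omega')=\langle A_{\omega'}F,\,T_\sigma A_\omega F\rangle.\tag{B.1}$$
Hence, for $\sigma\in[0,1]$, the matrix $\Gamma^\sigma$ is positive semidefinite with trace at most $\|F\|^2\le1$. The same holds for each prefix matrix.

Let $\Xi$ be the matrix whose row $\omega$ lists the Fourier coefficients of $T_{\sqrt{\sigma_0}}A_\omega F$. Then $\Gamma=\Xi\Xi^*$ and $\|\Xi\|\le1$.

For a run of Algorithm 1, let $\Pi$ be the projection onto $V_n$, and let $\Delta_t$ be the projection onto $W_t\ominus V_t$. Telescoping gives
$$I-\Pi=\sum_{t=1}^n\Delta_t\otimes I.\tag{B.2}$$

Every estimate uses fresh data. There are polynomially many estimates, so a union bound costs only logarithmic factors. A run is aborted if a dimension or list size exceeds its stated bound.

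## C Commonly used claims

### C.1 Estimation guarantees

**Claim C.1.** *One can produce $m$ fresh pairs, with adaptively chosen correlations $\rho\in[1/2,1)$, from $\mathrm{poly}(n,m,\log(1/\delta))$ steps of the walk, up to total variation error $\delta$.*

*Proof.* Before each pair, skip $\lceil n\log(2nm/\delta)\rceil$ steps. Except with probability $\delta/(2m)$, every coordinate is resampled. On this event the current point is uniform and independent of the past.

Draw $\tau_0\sim\mathrm{Poisson}(n\log(1/\rho))$. During $\tau_0$ steps, each coordinate is independently left untouched with probability $\rho$. If $\tau_0\ge1$, output the examples at the two ends.

If $\tau_0=0$, we need one uniform point with two independent labels. Continue until a step leaves the point unchanged, and output the examples on either side of it. Such steps occur with probability $1/2$ independently of the position, so this point is uniform.

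All waiting times have exponential tails. Truncating them at polynomial length costs another $\delta/2$. ∎

**Claim C.2.** *Let $\sigma\in\{1,\sigma_0\}$, and let $\psi,\psi'$ be explicit unit tensors. Then $\psi^*\Gamma^\sigma\psi'$ can be estimated to error $\xi$, with probability $1-\delta$, in polynomial time from $O(\xi^{-2}\log(2/\delta))$ pairs.*

*Proof.* The points $x=z\circ w$ and $x'=z'\circ w'$ have correlation $\rho=\sigma(1-\lambda)^2$. Given a $\rho$-pair, sample $(z,z')$ from its conditional law given $(x,x')$. This law is a known product over coordinates. The labels depend only on the points, so
$$y\,\overline{y'}\ \Big(\sum_\omega\bar\psi_\omega\phi_\omega(z)\Big)\Big(\sum_{\omega'}\psi'_{\omega'}\phi_{\omega'}(z')\Big)$$
is an unbiased estimator. Unconditionally, $z$ and $z'$ are independent. Orthonormality therefore bounds the second moment by one. Apply the median of means to the real and imaginary parts. ∎

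Padding tensors with the standard basis vector $e_0$ lets us estimate compressions of the prefix matrices entry by entry.

### C.2 Guarantees for the sweep

**Claim C.3.** *Suppose that $\operatorname{tr}C_t\le R^2$ for all $t$ and that the estimates in Algorithm 1 are accurate. Then $\dim V_t\le4R^2/\tau^2$ and $\|\Delta_tC_t\Delta_t\|_{\rm op}\le\tau^2$. Every tensor in $V_n$ has rank at most $4R^2/\tau^2$.*

*Proof.* Every retained unit eigenvector $\psi$ has $\psi^*C_t\psi\ge\tau^2/4$, so the trace bounds their number. Every unit $\psi\in W_t\ominus V_t$ has $\psi^*C_t\psi\le3\tau^2/4$. The rank bound follows from $V_n\subseteq V_t\otimes(\mathbb C^3)^{\otimes(n-t)}$. ∎

The prefix matrix sees only the all-zero suffix. The next claim shows that, after smoothing by $T_{\sqrt{\sigma_0}}$, it controls all suffixes together.

**Claim C.4.** *Run Algorithm 1 accurately on the prefix matrices of $F$. For every $t$ and every matrix $P$ with $3^t$ columns,*
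$$\|(P\Delta_t\otimes I)\,\Xi\|\le\tau\|P\|.$$

*Proof.* Since $\sigma_0(1-\lambda)+\lambda=1-3\lambda+3\lambda^2\le(1-\lambda)^2$, we have
$$E:=\sum_aA_a^*T_{\sigma_0}A_a=\operatorname{diag}\big(1,\ \sigma_0(1-\lambda)+\lambda\big)\preceq A_0^2.$$
For $\psi\in(\mathbb C^3)^{\otimes t}$, let $f=\sum_{\omega\in\{0,1,2\}^t}\bar\psi_\omega(A_\omega\otimes I)F$. Summing over the suffix indices gives
$$\|(\psi^*\otimes I)\Xi\|^2=\big\langle f,\ \big(T_{\sigma_0}^{\otimes t}\otimes E^{\otimes(n-t)}\big)f\big\rangle\le\big\langle f,\ \big(I\otimes(A_0^2)^{\otimes(n-t)}\big)f\big\rangle=\psi^*C_t\psi.$$
Apply this to each row of $P\Delta_t$, sum over the rows, and use Claim C.3. ∎

**Claim C.5.** *For $\xi\in(0,1]$, one can compute an explicit $\hat\Gamma\in(\mathbb C^9)^{\otimes n}$ in time $\mathrm{poly}(n,1/\xi,\log(1/\delta))$. With probability $1-\delta$, we have $\|\hat\Gamma\|\le2$, and for every $b\ge1$ and every $U$ of rank at most $b$,*
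$$|\langle U,\Gamma-\hat\Gamma\rangle|\le\xi\sqrt b\,\|U\|.$$

*Proof.* Run Algorithm 1 on the prefix matrices with $\tau=\xi/(2n+1)$. Use Claim C.2 to estimate $\Pi\Gamma\Pi$ in the returned basis, to Frobenius error $\tau$. Call the result $\hat\Gamma$. It is a linear combination of outer products of explicit tensors, so it is explicit. Its norm is at most $1+\tau$.

View $U$ as a $3^n\times3^n$ matrix. The singular value decomposition at cut $t$ gives
$$U=\sum_{m\le b}s_m\,P_m\otimes Q_m,\qquad \|P_m\|=\|Q_m\|=1,\qquad \sum_ms_m\le\sqrt b\,\|U\|.$$
For any $\Xi'$ with $\|\Xi'\|\le1$, Claim C.4 yields
$$\big|\operatorname{tr}\big(U^*(\Delta_t\otimes I)\,\Xi\,\Xi'^*\big)\big|\le\sum_ms_m\|Q_m\|_{\rm op}\,\|(P_m^*\Delta_t\otimes I)\Xi\|\le\tau\sqrt b\,\|U\|.$$
The same bound holds with $U$ in place of $U^*$. Now write
$$\Gamma-\Pi\Gamma\Pi=(I-\Pi)\Xi\,\Xi^*+\big((I-\Pi)\Xi\,(\Pi\Xi)^*\big)^*.$$
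Expanding by (B.2) gives $2n$ terms of the above form. The estimation error contributes at most $\tau\|U\|$ more. ∎

## D Analysis for the warm-up

*Proof of Theorem 3.2.* Replacing $F$ by $F_h$ and $\alpha$ by $\alpha-h$, assume $h=0$.

Given $z\circ w=x$, the coordinates of $z$ are independent. The conditional means of $\phi_0,\phi_1,\phi_2$ at coordinate $i$ are $1,0,\sqrt\lambda x_i$. Thus $G_\psi(x)$ is the contraction of $\psi$ with $\bigotimes_i(1,0,\sqrt\lambda x_i)$, and it can be evaluated efficiently. Jensen's inequality gives $\|G_\psi\|\le\|\psi\|$.

Let $\mu_\omega=\mathbb E[\phi_\omega(z)F(z\circ w)]$. This is the column of $\Xi$ belonging to the constant Fourier coefficient, so $\|\mu\|\le1$. Also $\langle G_\psi,F\rangle=\psi^*\mu$. Set
$$\nu=\bigotimes_i\big(\cos\alpha_i,\ 0,\ \mathbf i\sin\alpha_i/\sqrt\lambda\big).$$
Then $G_\nu=g_\alpha$ and $\|\nu\|^2=\prod_i(1+31\sin^2\alpha_i)\le e^{32D}$. Hence $|\nu^*\mu|\ge\gamma\ge2n\tau\|\nu\|$.

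At cut $t$, write $\nu=\nu'\otimes\nu''$. By Claim C.4,
$$|\nu^*(\Delta_t\otimes I)\mu|\le\|\nu''\|\,\|(\nu'^*\Delta_t\otimes I)\Xi\|\le\tau\|\nu\|.$$
Together with (B.2), this gives
$$|\nu^*\Pi\mu|\ge n\tau\|\nu\|.\tag{D.1}$$
So $\|\Pi\mu\|\ge\tau$. Since $\dim V_n\le4/\tau^2$, some basis vector has $|\psi^*\mu|\ge\tau^2/2$. The running time follows from Claims C.1–C.3. ∎

## E Analysis for Theorem 4.1

**Step 1: The stability tensor and its surrogate.**

*Proof of Lemma 4.4.* Define the Hermitian matrices
$$O_0=I-pN,\qquad O_1=\sqrt{p(2-p)}\,N,\qquad O_2=\sqrt{p/2}\,\mathsf Y.$$
By (B.1), $\Gamma(\omega,\omega')=\langle F,(\bigotimes_iM_{\omega_i\omega_i'})F\rangle$, where $M_{ab}=A_b^*T_{\sigma_0}A_a$. Direct multiplication gives
$$M_{00}=O_0,\qquad M_{10}=\sigma_0(1-\lambda)^{3/2}\sqrt\lambda\,N,\qquad M_{20}=\sqrt\lambda\,\partial,\qquad M_{02}=\sqrt\lambda\,\partial^*.$$
Consequently,
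$$O_0=M_{00},\qquad O_1=c_1M_{10},\qquad O_2=c_2\,\tfrac{\mathbf i}{\sqrt2}(M_{02}-M_{20}),\tag{E.1}$$
where $0<c_1\le\sqrt{10}/(1-p)<4$ and $c_2=\sqrt{p/\lambda}\le\sqrt5$.

Let $\Lambda$ be the coefficient matrix of (E.1). It is $\operatorname{diag}(1,c_1,c_2)$ times a matrix with orthonormal rows, which proves item 4. By multilinearity,
$$\Phi_\omega=\Big\langle F,\Big(\bigotimes_iO_{\omega_i}\Big)F\Big\rangle.$$

Put $c=\sqrt{1-p/2}$ and $s=\sqrt{p/2}$. The orthogonal map $(t_0,t_1,t_2)\mapsto(ct_0+st_1,\ st_0-ct_1,\ t_2)$ sends
$$(\tilde O_0,\tilde O_1,\tilde O_2):=(cI,s\mathsf Z,s\mathsf Y)\ \mapsto\ (O_0,O_1,O_2),\qquad (c,s\cos2\theta,s\sin2\theta)\ \mapsto\ u(\theta).$$
Therefore $\langle u(\theta),u(\theta')\rangle=c^2+s^2\cos2(\theta-\theta')$, which is item 2.

Let $\eta_\theta=(\cos\theta,\mathbf i\sin\theta)^\top$ be the coordinate vector of $e^{\mathbf i\theta x}$. Then
$$K_\theta:=\sum_au(\theta)_aO_a=c^2I+s^2(\cos2\theta\,\mathsf Z+\sin2\theta\,\mathsf Y)=(1-p)I+p\,\eta_\theta\eta_\theta^*.$$
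This is $T_{1-p}$ conjugated by multiplication with $e^{\mathbf i\theta x}$. With $K_\alpha=\bigotimes_iK_{\alpha_i}$, we get $\langle u(\alpha),\Phi\rangle=\langle F,K_\alpha F\rangle=\operatorname{St}(\alpha)$.

To bound the norm, add a fourth matrix $\tilde O_3=s\mathsf X$. The Pauli expansion of the swap operator gives
$$\sum_{a=0}^3\tilde O_a\otimes\tilde O_a=(1-p)I+p\,\mathrm{SWAP},$$
which has operator norm one. All the expectations below are real, so the added terms are nonnegative:
$$\|\Phi\|^2\le\sum_{\omega\in\{0,1,2,3\}^n}\Big\langle F,\Big(\bigotimes_i\tilde O_{\omega_i}\Big)F\Big\rangle^2=\Big\langle F\otimes F,\ \big((1-p)I+p\,\mathrm{SWAP}\big)^{\otimes n}(F\otimes F)\Big\rangle\le1.$$
This proves item 1.

Finally, Cauchy–Schwarz gives $|\langle g_\alpha,F\rangle|^2\le\langle g_\alpha,K_h^{-1}g_\alpha\rangle\operatorname{St}(h)$. Item 3 follows from
$$\langle g_\alpha,K_h^{-1}g_\alpha\rangle=\prod_i\Big(1+\frac p{1-p}\sin^2(\alpha_i-h_i)\Big)\le e^{2p\,d(\alpha,h)^2}.\qquad∎$$

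*Proof of Lemma 4.5.* Work with $F_h$, so that we may assume $h=0$. Set, in this order,
$$k=\lceil800r\rceil,\quad R=2\cdot4^k,\quad \tau'=\frac{\gamma^2}{8n},\quad b=\Big\lceil\frac{4R^2}{\tau'^2}\Big\rceil,\quad \xi=\frac{\gamma^2}{8\cdot4^k\sqrt{(k+1)b}}.$$
The quantities $R$, $b$ and $1/\xi$ are polynomial in $n$ and $1/\gamma$.

*Construction.* Compute $\hat\Gamma$ by Claim C.5, and let $\Theta=P_k\Lambda^{\otimes n}\hat\Gamma$. The map $P_k$ multiplies entrywise by an explicit tensor of rank at most $k+1$, which counts nonzero indices. So $\Theta$ is explicit, and $\|\Theta\|\le R$ by Lemma 4.4(4).

Run Algorithm 1 with threshold $\tau'$ on the matrices $\Theta^{[t]}(\Theta^{[t]})^*$. They have trace at most $R^2$, and their compressions can be computed exactly. Let $\Pi'$ and $\Delta_t'$ be the resulting projections. Put $\Psi=\Pi'\Theta$, and return $\Psi/\|\Psi\|$, or zero if $\Psi=0$.

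*The norm.* If $U$ has rank at most $b$, then $(\Lambda^*)^{\otimes n}P_kU$ has rank at most $(k+1)b$ and norm at most $4^k\|U\|$. Claim C.5 therefore gives
$$|\langle U,\Theta-P_k\Phi\rangle|\le\frac{\gamma^2}8\|U\|.\tag{E.2}$$
By Claim C.3, $\Psi$ has rank at most $b$. Taking $U=\Psi$ and using $\|\Phi\|\le1$, we obtain
$$\|\Psi\|^2=\langle\Psi,\Theta\rangle\le(1+\gamma^2/8)\|\Psi\|.$$
Hence $\|\Psi\|\le9/8$.

*The overlap.* Fix $\alpha$ as in the statement and write $u=u(\alpha)$. By Lemma 4.4, $\langle u,\Phi\rangle\ge\gamma^2$. We pass from $\Phi$ to $\Psi$ in three steps, each costing at most $\gamma^2/8$.

First, $u_\omega^2$ is a product distribution with $\Pr[\omega_i\ne0]\le2p\sin^2\alpha_i$, and $p\,d(\alpha,0)^2\le270r$. Markov's inequality applied to $2^{|\{i:\omega_i\ne0\}|}$ gives
$$\|u-P_ku\|^2\le2^{-k}e^{540r}\le e^{-14r}.$$
Thus $|\langle u,\Phi-P_k\Phi\rangle|\le e^{-7r}\le\gamma^2/8$.

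Second, (E.2) gives $|\langle u,P_k\Phi-\Theta\rangle|\le\gamma^2/8$.

Third, $u$ is a unit tensor of rank one. By (B.2) and Claim C.3,
$$|\langle u,\Theta-\Psi\rangle|\le\sum_t\|\Delta_t'\Theta^{[t]}\|_{\rm op}\le n\tau'=\gamma^2/8.$$

It follows that $|\langle u,\Psi\rangle|\ge5\gamma^2/8$. After normalization, the overlap is at least $5\gamma^2/9\ge\gamma^2/2$. ∎

**Step 2: Decoding and pruning.**

*Proof of Lemma 4.6.* Fix a real orthogonal $3\times3$ matrix $\mathsf R$ with $\mathsf Re_0=(1,1,1)/\sqrt3$. Write $u_0$ for the first entry of $u(\theta)$. Every entry of $\mathsf Ru(\theta)$ is at least
$$u_0/\sqrt3-\sqrt{2/3}\,\sqrt{1-u_0^2}.$$
This is nonnegative, because $u_0^2\ge(27/32)^2>2/3$.

The decoder samples $\omega$ from $P(\omega)=|(\mathsf R^{\otimes n}\Psi)_\omega|^2$, one coordinate at a time. At coordinate $i$ it records the unit vector
$$v_i=\Big(\sqrt{P(\omega_i=a\mid\omega_{<i})}\Big)_{a=0,1,2}.$$
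It then chooses $\hat\alpha_i$ to minimize $\|\mathsf Ru(\hat\alpha_i)-v_i\|$. This asks for the nearest point on a circle and has a closed form.

Let $q_i=\mathsf Ru(\alpha_i)$ and $Q(\omega)=\prod_iq_i(\omega_i)^2$. Then $Q$ is a probability distribution. Since the $q_i$ are nonnegative,
$$\sum_\omega\sqrt{P(\omega)Q(\omega)}\ge|\langle u(\alpha),\Psi\rangle|\ge\beta.$$
Put $a_i=\langle v_i,q_i\rangle\in[0,1]$, which depends only on $\omega_{<i}$. Whenever $P(\omega)Q(\omega)>0$,
$$\sqrt{P(\omega)Q(\omega)}=\prod_ia_i\cdot\prod_i\frac{v_i(\omega_i)q_i(\omega_i)}{a_i}.$$
Each factor of the last product is a conditional probability distribution for $\omega_i$. That product therefore sums to at most one.

Call $\omega$ *good* if $\prod_ia_i\ge\beta/2$. The other indices contribute at most $\beta/2$ to $\sum\sqrt{PQ}$. So the good ones contribute at least $\beta/2$, and Cauchy–Schwarz gives $P(\text{good})\ge\beta^2/4$.

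The choice of $\hat\alpha_i$ implies $\|\mathsf Ru(\hat\alpha_i)-q_i\|\le2\|v_i-q_i\|$. For good $\omega$, Lemma 4.4(2) now gives
$$2p\,d(\hat\alpha,\alpha)^2=\sum_i\|u(\hat\alpha_i)-u(\alpha_i)\|^2\le4\sum_i\|v_i-q_i\|^2=8\sum_i(1-a_i)\le8\log(2/\beta).\qquad∎$$

*Proof of Lemma 4.7.* Let $m=|\mathcal L_j|$, and let $\Phi$ be the stability tensor of $F$. Each $h'\in\mathcal L_j$ has $\langle u(h'),\Phi\rangle\ge\zeta$. By Lemma 4.4(2), distinct members have $\langle u(h'),u(h'')\rangle\le e^{-37r}\le\zeta^2/2$. Since $\|\Phi\|\le1$,
$$m^2\zeta^2\le\Big\|\sum_{h'\in\mathcal L_j}u(h')\Big\|^2\le m+m^2\zeta^2/2.$$
Thus $m\le2/\zeta^2$.

Now take $\alpha$ and $h$ as in the statement, and apply Lemmas 4.5 and 4.6 with $\beta=\gamma^2/2$. With probability at least $\gamma^4/16$, a decoding of $\Psi_h$ produces a candidate $\hat h$ with
$$p\,d(\hat h,\alpha)^2\le4\log(4/\gamma^2)\le8r.$$
All repetitions fail with probability at most $\delta/(3J)$.

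By Lemma 4.4(3), $\operatorname{St}(\hat h)\ge\gamma^2e^{-16r}=16\zeta$, so $\hat h$ is not discarded. Maximality gives $h'\in\mathcal L_j$ with $p\,d(h',\hat h)^2\le37r$. Therefore
$$p\,d(h',\alpha)^2\le(\sqrt8+\sqrt{37})^2r\le80r.$$
The claim follows from $p\ge3\lambda_j$. ∎

*Proof of Theorem 4.1.* Fix $\alpha$ with $|\langle g_\alpha,F\rangle|\ge\gamma$. Allow failure probability $\delta/3$ each for the estimates in the epochs, for decoding, and for the calls to Algorithm 2.

Initially $d(\alpha,0)^2\le n\le54r/\lambda_1$. Since $27r/\lambda_j=54r/\lambda_{j+1}$, Lemma 4.7 applies inductively. Some $h\in\mathcal L_J$ therefore has $d(\alpha,h)^2\le27r/\lambda_J=864r=D$.

Theorem 3.2 gives a function with correlation at least $\gamma^2e^{-32D}/(8n^2)$. This is at least $(\gamma/4)^C/n^2$ for an absolute constant $C$. There are $O(\log n)$ epochs, and both $2/\zeta^2$ and $e^D$ are polynomial in $1/\gamma$. The running time is therefore polynomial. ∎

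## F Analysis for Theorem 4.2 and Corollary 4.3

### F.1 Main analysis

*Proof of Theorem 4.2.* Write $L(H)=\mathbb E\,\ell(H(x),y)$. Set $\gamma=\varepsilon/(2B)$, and let $\kappa\le\gamma$ be as in Theorem 4.1. Start from $H=0$ and repeat the following round.

Relabel each example by $-\ell'(H(x),y)\in[-1,1]$, and let $\tilde F$ be the conditional mean of the new label. Run Algorithm 3 on the relabeled walk. Form the candidates $\pm\operatorname{Re}G$ and $\pm\operatorname{Im}G$ for every returned $G$, together with $-H$. All have norm at most one. Their correlations with $\tilde F$ can thus be estimated to error $\kappa/8$ by the median of means.

If some candidate $G$ has estimate at least $3\kappa/8$, replace $H$ by $\operatorname{clip}(H+\eta G)$, where $\eta=\kappa/(4M)$. Otherwise stop.

In an update, $\langle G,\tilde F\rangle\ge\kappa/4$. Regularity of the loss gives
$$L(\operatorname{clip}(H+\eta G))\le L(H)-\eta\langle G,\tilde F\rangle+\frac{M\eta^2}2\le L(H)-\frac{\kappa^2}{32M}.$$
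Since $|H|\le1$, we always have $L(H)\ge L(0)-1$. So there are at most $32M/\kappa^2$ updates, and we divide the failure probability among the rounds.

At termination, every candidate has correlation below $\kappa/2$. Every returned complex function then has correlation of modulus below $\kappa$. By Theorem 4.1, $|\langle g_\alpha,\tilde F\rangle|<\gamma$ for all $\alpha$. For real $f$ with $\|f\|_{\mathrm W}\le B$, convexity gives
$$L(H)-L(f)\le\langle f,\tilde F\rangle-\langle H,\tilde F\rangle\le B\gamma+\kappa/2\le\varepsilon.$$
The final $H$ is evaluated by replaying the updates at the given point. ∎

*Proof of Corollary 4.3.* For (a) and (b), use the smoothed hinge loss $\ell(t,y)=\varphi(1-yt)$, where
$$\varphi(t)=\begin{cases}0,&t\le0,\\ t^2/(2\varepsilon),&0\le t\le\varepsilon,\\ t-\varepsilon/2,&t\ge\varepsilon.\end{cases}$$
This loss is $(1/\varepsilon)$-regular, and $t_+-\varepsilon/2\le\varphi(t)\le t_+$.

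For $\theta$ uniform in $[-1,1]$, the classifier $\operatorname{sign}(H-\theta)$ has average error $\frac12\mathbb E[1-yH(x)]$. As in Kalai et al. (2008), choose a threshold within $\varepsilon/4$ of the best one on a fresh sample. For every real $f$ with $\|f\|_{\mathrm W}\le B$, Theorem 4.2 bounds the resulting error by
$$\tfrac12\,\mathbb E(1-yf(x))_++\varepsilon.\tag{F.1}$$

(a) For a halfspace $f$, the first term of (F.1) is its classification error. Lemma F.1 allows $B=O(n\log n)$.

(b) Take $f=\sum_ma_mf_m$. It is a nonzero integer at every point, so $yf(x)\ge1$ and the first term of (F.1) vanishes. Here $B=O(sn\log n)$. An intersection of $k$ halfspaces is $\operatorname{sign}(\sum_{m\le k}f_m-(k-1))$.

(c) Use the $\frac12$-regular loss $(t-y)^2/4$ with accuracy $\varepsilon/4$. On the cube, each unit equals a constant of size at most $s$ plus a combination of halfspace indicators with total weight at most $2s$. The network therefore has Wiener norm $O(s^2n\log n)$.

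(d) Run the epochs of Algorithm 3 with $\gamma=\varepsilon$. By Parseval's identity there are at most $\gamma^{-2}$ heavy sets, so we can take a union bound over them. For each heavy $S$, some $h\in\mathcal L_J$ satisfies $d(\frac\pi2\mathbf 1_S,h)^2\le D$.

Let $S_h=\{i:\sin^2h_i>1/2\}$. Each $i\in S\triangle S_h$ contributes at least $1/2$ to this squared distance. Hence
$$d\big(\tfrac\pi2\mathbf 1_S,\tfrac\pi2\mathbf 1_{S_h}\big)^2=|S\triangle S_h|\le2D.$$
Run the sweep of Algorithm 2 with center $\frac\pi2\mathbf 1_{S_h}$ and squared radius $2D$. The tensor $\nu$ of Appendix D is now a multiple of the standard basis vector $e_\omega$, where $\omega=2\cdot\mathbf 1_{S\triangle S_h}$. By (D.1) and $\|\mu\|\le1$, the returned basis satisfies
$$\sum_\psi|\psi_\omega|^2=\|\Pi e_\omega\|^2\ge\tau^2.$$
Choose a uniformly random basis vector and sample an index according to its squared entries. This produces $\omega$, and hence $S$, with probability at least $\tau^4/4$. Polynomially many repetitions for every $h\in\mathcal L_J$ complete the list. ∎

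### F.2 Auxiliary lemma

**Lemma F.1.** *Every halfspace $f:\{\pm1\}^n\to\{\pm1\}$ has $\|f\|_{\mathrm W}=O(n\log n)$.*

*Proof.* Every halfspace on the cube can be written as $\operatorname{sign}(\langle v,x\rangle-v_0)$ with integers $v_0,\ldots,v_n$ of size $2^{O(n\log n)}$ (Muroga et al., 1961). Take an integer $m=2^{O(n\log n)}$ larger than $2\sum_{i=0}^n|v_i|$. For an interval $I\subset\mathbb Z_m$, we then have
$$f(x)=2\cdot\mathbf 1_I\big((\langle v,x\rangle-v_0)\bmod m\big)-1.$$
Summing a geometric series bounds the Fourier coefficient of $\mathbf 1_I$ at $j\in\{1,\ldots,m-1\}$ by
$$\frac1{m|\sin(\pi j/m)|}\le\frac1{2\min(j,m-j)}.$$
The coefficients therefore have total size at most $2+\log m$. Each character $e^{2\pi\mathbf ij(\langle v,x\rangle-v_0)/m}$ is a unit multiple of a plane wave, which proves the bound. ∎
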